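# Exact tail exponents for cross-fitted estimators of path-specific effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-specific effects measure how much of a disparity travels along one causal pathway, such as a biased medical device. They are commonly estimated by averaging doubly robust scores fitted on $L$ folds. Zhang et al. bound the sampling error of this estimator, with failure probability $\epsilon$, by a quantity of order at least $\sqrt{L/(n\epsilon)}$. We replace their bound by $(1+o(1))\sqrt{2\Lambda\log(1/\epsilon)}$ estimated standard errors and determine the best constant $\Lambda$. It is an explicit function of $L$ and of the relative $L_2$ error $r<1$ of the fitted scores. The underlying finite-sample inequality allows arbitrary learners and any number of folds, and it needs only a finite variance. We construct learners that attain its exponent. As $r\to0$, we have $\Lambda\sim\max\{1,L/(4\log(1/r))\}$. Thus, for learners converging at rate $n^{-1/4}$, the Wald interval keeps its Gaussian tail exponent up to $\log n$ folds and can lose it beyond that point.

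## 1 Introduction

Causal audits of clinical decisions need error bounds that hold at high confidence. An audit may examine many outcomes, pathways and subgroups, so each conclusion receives only a small share $\epsilon$ of the total error probability. Zhang, Jung, Mahajan, Shanmugam and Joshi [1] audit the effect of race on ventilation that passes through pulse-oximeter readings. They estimate it with a cross-fitted doubly robust estimator.

Their main theorem controls the sampling error $R_1$ of this estimator. Suppose the true score has standard deviation $\rho_0$ and each of the $L$ fitted scores is within $r\rho_0$ of it in $L_2$. Their deviation bound then says that, with probability at least $1-\epsilon$,
$$R_1\le \rho_0(\sqrt L+Lr)\sqrt{\frac{2}{n\epsilon}}.\tag{1}$$
The general finite-sample theorems for debiased machine learning in [3, 4] also depend polynomially on $1/\epsilon$.

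**Table 1.** Deviation bounds for averages of possibly unbounded scores.

| Study | Learned nuisances | Dependence on $\epsilon$ | Optimal constant |
|---|:-:|:-:|:-:|
| [1, 3] | ✓ | $\epsilon^{-1/2}$ | × |
| [4] | ✓ | $\epsilon^{-1/2}$ | × |
| [8, 9] | × | $\sqrt{\log(1/\epsilon)}$ | ✓ |
| **This paper** | ✓ | $\sqrt{\log(1/\epsilon)}$ | ✓ |

Table 1 shows the gap. For independent scores, studentization gives Gaussian tail exponents under weak moment conditions. Cross-fitted scores are dependent, because each fold helps to train all the others. Applying the independent theory fold by fold loses a factor $L$ in the exponent. We determine how much is really lost, and make three contributions.

1. We prove a sub-Gaussian replacement for (1), for the same estimator, with an explicit *inflation factor* $\Lambda(r,L)$ (Theorem 1). The third moment assumed in [1] is not needed.
2. We prove that $\Lambda(r,L)$ is *optimal* for every $0<r<1$ and $L\ge2$, and also when $r$ and $L$ vary with $n$ (Theorem 2).
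3. We locate a *phase transition* at $L=4\log(1/r)$ folds (Corollary 1), and show that clipping the scores permits $L=o(r^{-2})$ folds (Proposition 1).

We know of no earlier determination of the worst-case tail exponent of a cross-fitted estimator.

## 2 Preliminaries

**Notation.** The observations $O_1,\dots,O_n$ are independent copies of $O=(Y,V,W,X,Z)\sim P$. For a possibly data-dependent function $h$, we write $Ph=\int h\,dP$, $\|h\|=(Ph^2)^{1/2}$ and $P[h;A]=P[h\mathbf 1_A]$. The symbols $\Pr$ and $\mathbb E$ refer to the whole sample.

**Causal model.** We use the model of [1]. It has a binary attribute $X\in\{x_0,x_1\}$, baseline covariates $Z$, mediators $W$ and $V$, and an outcome $Y$. The $V$-specific direct effect (VDE) is $\mathbb E[Y_{x_1}]-\psi_0$. Under the identification conditions of [1, 2],
$$\psi_0=\mathbb E[Y_{x_1,V_{x_0,W_{x_1}}}]=\sum_{v,w,z}\mathbb E[Y\mid x_1,w,v,z]\,P(v\mid x_0,w,z)\,P(w\mid x_1,z)\,P(z).$$

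### 2.1 Related work

**Finite-sample theory for cross-fitting.** The analysis in [1] follows Jung, Tian and Bareinboim [3]. Gaussian approximations with absolute error bounds are available for linear functionals [4], nested functionals [5], randomized trials [6] and learners satisfying a locality condition [7]. The theorem of [1] contains a bound of this kind as well. Such bounds cannot resolve probabilities smaller than their own error, so they do not determine a tail exponent.

**Self-normalized sums.** Shao [8] and Jing, Shao and Wang [9] give sharp tail approximations for independent summands. Shao and Zhou [10] allow a nonlinear remainder, but need control of its change when one observation is removed. We assume no such stability.

**Borrowed ideas.** Exponentiating a sum minus a multiple of its sum of squares is standard [8, 11]. Our decoupling lemma is a tilted form of Hoeffding's averaging argument [12]. Our lower bound uses modular sums, in the spirit of parity counterexamples for cross-validation [13], together with the Lovász local lemma [14, 15]. Truncation as a route to sub-Gaussian means is classical; see Catoni [16].

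## 3 Deviation bounds for path-specific analysis

### 3.1 Estimating the path-specific effect

We first recall the estimator of [1, 2]. For regressions $\mu^3(V,W,X,Z)$, $\mu^2(W,X,Z)$ and $\mu^1(X,Z)$, let $\check\mu^3,\check\mu^2,\check\mu^1$ denote their values at $X=x_1,x_0,x_1$, respectively. Put $\check\mu^4=Y$.

**Definition 1 (Nuisances and Score).** The regression $\mu_0^i$ is the conditional mean of $\check\mu_0^{i+1}$ given the arguments of $\mu^i$. The weights are
$$\pi_0^1=\frac{\mathbf 1[X=x_1]}{P(x_1\mid Z)},\qquad \pi_0^2=\frac{\mathbf 1[X=x_0]}{P(x_0\mid Z)}\frac{P(W\mid x_1,Z)}{P(W\mid x_0,Z)},\qquad \pi_0^3=\pi_0^1\frac{P(V\mid x_0,W,Z)}{P(V\mid x_1,W,Z)}.$$
The score is $\varphi=\check\mu^1+\sum_{i=1}^3\pi^i(\check\mu^{i+1}-\mu^i)$.

The score $\varphi_0$ at the true nuisances has mean $\psi_0$. We assume that its variance $\rho_0^2$ is positive and finite, and put $f=(\varphi_0-\psi_0)/\rho_0$.

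**Definition 2 (Cross-Fitted Estimator).** Split the indices into $L\ge2$ folds $I_1,\dots,I_L$ of size $m=n/L$, and let $\ell(j)$ be the fold containing $j$. Let $\hat\varphi_\ell$ be the score with nuisances fitted outside $I_\ell$ by any measurable rule. Set
$$\hat\psi=\frac1n\sum_j\hat\varphi_{\ell(j)}(O_j),\qquad \hat\rho^2=\frac1n\sum_j\{\hat\varphi_{\ell(j)}(O_j)-\hat\psi\}^2,\qquad T=\frac{\sqrt n(\hat\psi-\psi_0)}{\hat\rho}.$$

We condition on the partition and on any random seeds. Write
$$b_\ell=P\hat\varphi_\ell-\psi_0,\qquad \bar b=\frac1L\sum_\ell b_\ell,\qquad B^2=\frac1L\sum_\ell b_\ell^2,\qquad R_1=\hat\psi-\psi_0-\bar b.$$
The bias has the following known form; see [17].

**Lemma 1 (Bias).** *Let $d^i=\hat\mu^i_\ell-\mu_0^i$ and $\check d^4=0$. If all true and fitted $\mu^i,\check\mu^i,\pi^i$ and $Y$ are square integrable, then*
$$b_\ell=\sum_{i=1}^3P\big[(\hat\pi^i_\ell-\pi_0^i)(\check d^{i+1}-d^i)\big].$$

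The decomposition printed in [1] omits the terms $\check d^{i+1}$, and they are needed. Take $\hat\mu^3=\mu_0^3+a$ and $\hat\pi^2=(1+a)\pi_0^2$, with all other nuisances correct. Then $b_\ell=a^2$, whereas the sum without those terms is zero.

### 3.2 Finite-sample analysis

**Definition 3 (Inflation Factor).** Let $g(u)=u-u^2/2$ and, for $\alpha>0$,
$$\Gamma(\alpha)=\sup_{u\ne0}\frac{e^{\alpha g(u)}-1-\alpha u}{u^2}.$$
For $0<r<1$ and $L\ge2$, set $\Lambda(r,L)=L/\alpha$, where $\alpha\in(0,L)$ solves
$$\frac{r^2}{1-r^2}\cdot\frac{2\Gamma(\alpha)}{\alpha}=1-\frac\alpha L.\tag{2}$$

**Lemma 2 (Size of the Factor).** *Equation (2) has a unique solution. It satisfies $\alpha=O(\log(e/r))$, and it is bounded away from zero when $r$ is bounded away from one. As $r\to0$, uniformly in $L\ge2$,*
$$\Lambda(r,L)=(1+o(1))\max\Big\{1,\frac{L}{4\log(1/r)}\Big\}.\tag{3}$$
*For fixed $L$, we have $\Lambda(r,L)=1+\{2\Gamma(L)/L+o(1)\}r^2$.*

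The coefficient $2\Gamma(L)/L$ is about $4.9$, $36$ and $2500$ for $L=5$, $10$ and $20$.

Let $\mathcal A_r$ be the event that $\|\hat\varphi_\ell-\varphi_0\|\le r\rho_0$ for every $\ell$.

**Theorem 1 (Sharp Finite-Sample Analysis).** *For each $\gamma\in(0,1)$ there are $c,C>0$, depending only on $\gamma$, such that the following holds for all $0<r\le1-\gamma$, $2\le L\le n$ and $t>0$.*

*(a) Put $\Lambda=\Lambda(r,L)$, $\alpha=L/\Lambda$ and $K=c\sqrt n/(\alpha t)$. Suppose that*
$$P[f^2;|f|>K]\le c^3/\alpha^2.\tag{4}$$
*Then, for arbitrary learners,*
$$\Pr\Big(|\hat\psi-\psi_0|>\frac{t\hat\rho}{\sqrt n}+(1+\gamma)B,\ \ \mathcal A_r\Big)\le C\exp\Big\{-(1-\gamma)\frac{t^2}{2\Lambda}\Big\}.\tag{5}$$

*(b) Add to $\mathcal A_r$ the requirement that $|\hat\varphi_\ell-\varphi_0|\le\rho_0K$ on $\{|f|\le K\}$ for every $\ell$. Then (a) holds with $\Lambda=1+(L-1)r^2$ throughout.*

To compare with (1), choose $t$ so that the right side of (5) equals $\epsilon$. With probability at least $\Pr(\mathcal A_r)-\epsilon$,
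$$|\hat\psi-\psi_0|\le\hat\rho\sqrt{\frac{2\Lambda\log(C/\epsilon)}{(1-\gamma)n}}+(1+\gamma)B.$$
For fixed $P$ and $L$, condition (4) allows $\epsilon$ to be exponentially small in $n$. Under the third-moment assumption of [1], it holds whenever $t\le c^4\sqrt n/(\alpha^3P|f|^3)$.

The observable scale $\hat\rho$ is essential. With $\rho_0$ in its place, even an average of independent heavy-tailed scores has only polynomial tails [16].

The proof does not use the form of $\varphi$. Theorem 1 therefore applies to any cross-fitted average whose target score has positive finite variance, including the full VDE contrast.

## 4 Worst-case learners

### 4.1 Optimality of the inflation factor

Call learners *$r$-admissible* if $b_\ell=0$ and $\|\hat\varphi_\ell-\varphi_0\|\le r\rho_0$ for every fold and every training sample. Such learners are unbiased and always meet their error bound.

**Theorem 2 (Exact Tail Exponent).** *There is a fixed distribution $P$ with bounded weights $\pi_0^i$ and a standard normal score $\varphi_0$ for which the following holds. Let $r,L,t$ depend on $n$, with $r>0$, $\sup_n r<1$ and*
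$$L=o(t^2),\qquad tL\log L=o(\sqrt n).\tag{6}$$

*(a) Taking the supremum over $r$-admissible learners,*
$$\log\sup\Pr(T>t)=-(1+o(1))\frac{t^2}{2\Lambda(r,L)}.$$
*The same holds for $|T|$.*

*(b) If $r$ and $L$ are fixed, then for any $c>0$ the lower bound holds with $1+(L-1)r^2$ in place of $\Lambda(r,L)$ among learners meeting the extra requirement of Theorem 1(b).*

*(c) If $r\to0$, the lower bound holds with $\Lambda(r,L)/20$ in place of $\Lambda(r,L)$ even when all folds use one permutation-invariant learner.*

Both constants in Theorem 1 are thus optimal. For fixed $L$, condition (6) is the entire range $1\ll t\ll\sqrt n$. The factor in (b) is Kish's design effect [18] for clusters of size $L$ with intraclass correlation $r^2$.

### 4.2 The number of folds

Taking $t$ to be the normal quantile in Theorem 2(a), and using (3), gives the following.

**Corollary 1 (Phase Transition).** *In the setting of Theorem 2, let $t$ be the upper $\epsilon/2$ standard normal quantile. The worst-case probability that $\hat\psi\pm t\hat\rho/\sqrt n$ misses $\psi_0$ is $\epsilon^{(1+o(1))/\Lambda(r,L)}$. If $r\to0$, this equals $\epsilon^{1+o(1)}$ if and only if $\limsup L/\log(1/r)\le4$.*

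For example, with $r=n^{-1/4}$ and $L\sim2\log n$, a nominal error probability $\epsilon$ can become $\epsilon^{1/2+o(1)}$.

Informally, a learner with small $L_2$ error can still place a tall spike on a small set. Each held-out observation that lands on a spike adds about one to $T^2$. Sample splitting makes this rare in any given fold, but all $L$ folds can be hit together. One such coincidence costs about $2\log(1/r)$ in log-probability and saves $L/2$ in the Gaussian exponent.

### 4.3 Clipped scores

Removing the spikes restores the Gaussian constant and allows the scale $\rho_0$ used in (1). Let $\hat\psi_M$ be the average of the cross-fitted scores after clipping them to $[-M,M]$.

**Proposition 1 (Clipping).** *Fix $P$, let $\epsilon\to0$ and $Lr^2\to0$, and put $M=L^{-1}\sqrt{n/\log(1/\epsilon)}$. Suppose that $M\to\infty$ and $L\,P[\varphi_0^2;|\varphi_0|>M/2]\to0$. Then, with probability at least $\Pr(\mathcal A_r)-\epsilon$,*
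$$|\hat\psi_M-\psi_0|\le(1+o(1))\rho_0\sqrt{2\log(1/\epsilon)/n}+B.$$

With a finite third moment, $L^4\log(1/\epsilon)=o(n)$ implies both conditions on $M$.

## 5 Discussion

The worst-case tail cost of cross-fitting is the single number $\Lambda(r,L)$. For the five folds used in [1], it is about $1+4.9r^2$ when $r$ is small, so accurate learners cost almost nothing. Beyond $4\log(1/r)$ folds it grows linearly in $L$.

**Limitations.** We sharpen the deviation bound of [1] and correct its bias formula. We do not revisit its Berry–Esseen bound or its variant with normalized weights. The quantities $r$ and $B$ must be controlled by separate arguments, and the constants $c,C$ are not computed. Optimality is proved under (6), so it is not claimed at fixed confidence levels. The extremal learners are artificial, and those attaining the exact constants use the fold labels of their training points. For permutation-invariant learners, our bounds as $r\to0$ differ by a factor of at most 20.

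**Broader Impact.** The results give analysts who test many pathways a reason to use few folds or to clip their scores. They offer no protection against a misspecified causal graph.

## References

[1] K. Zhang, Y. Jung, D. Mahajan, K. Shanmugam, S. Joshi. Path-specific effects for pulse-oximetry guided decisions in critical care. *NeurIPS*, 2025. arXiv:2506.12371.

[2] C. Miles, I. Shpitser, P. Kanki, S. Meloni, E. Tchetgen Tchetgen. On semiparametric estimation of a path-specific effect in the presence of mediator-outcome confounding. *Biometrika*, 2020.

[3] Y. Jung, J. Tian, E. Bareinboim. Unified covariate adjustment for causal inference. *NeurIPS*, 2024.

[4] V. Chernozhukov, W. Newey, R. Singh. A simple and general debiased machine learning theorem with finite-sample guarantees. *Biometrika*, 2023.

[5] I. Meza, R. Singh. Nested nonparametric instrumental variable regression. arXiv:2112.14249.

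[6] H. Qiu. Model-agnostic bounds for augmented inverse probability weighted estimators' Wald-confidence interval coverage in randomized controlled trials. arXiv:2512.18898.

[7] B. Fava. Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

[8] Q.-M. Shao. Self-normalized large deviations. *Ann. Probab.*, 1997.

[9] B.-Y. Jing, Q.-M. Shao, Q. Wang. Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.*, 2003.

[10] Q.-M. Shao, W.-X. Zhou. Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli*, 2016.

[11] V. de la Peña, M. Klass, T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, 2004.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[13] M. Kearns, D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 1999.

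[14] P. Erdős, L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.

[15] B. Haeupler, B. Saha, A. Srinivasan. New constructive aspects of the Lovász local lemma. *J. ACM*, 2011.

[16] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

[17] V. Chernozhukov, W. Newey, R. Singh, V. Syrgkanis. Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887.

[18] L. Kish. *Survey Sampling*. Wiley, 1965.

## A Proofs

### A.1 Proof of Lemma 1

The true residuals have conditional mean zero, so
$$b_\ell=P\check d^1+\sum_iP[\hat\pi_\ell^i(\check d^{i+1}-d^i)].$$
With $\pi_0^0=1$, Definition 1 gives $P[\pi_0^id^i]=P[\pi_0^{i-1}\check d^i]$. Hence the same expression with $\pi_0^i$ in place of $\hat\pi_\ell^i$ telescopes to zero. Subtracting proves the lemma. ∎

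### A.2 Proof of Lemma 2

Let $\Gamma_u(\alpha)$ be the ratio in Definition 3, extended continuously by $\Gamma_0(\alpha)=\alpha(\alpha-1)/2$. It tends to zero as $|u|\to\infty$ and is positive at $u=-2/\alpha$. So the supremum is positive, finite and attained. Every maximizer satisfies $u\le1$, because the numerator decreases on $[1,\infty)$.

Each $\Gamma_u$ is convex in $\alpha$ and vanishes at zero. Hence $\Gamma$ is continuous on $(0,\infty)$ and $\Gamma(\alpha)/\alpha$ is nondecreasing. We claim that
$$\Gamma(\alpha)=o(\alpha)\quad(\alpha\to0),\qquad \Gamma(\alpha)\sim\Gamma_1(\alpha)\sim e^{\alpha/2}\quad(\alpha\to\infty).\tag{7}$$

For the first claim, fix $R$. As $\alpha\to0$, we have $\Gamma_u(\alpha)/\alpha\to-1/2$ uniformly on $|u|\le R$. For $|u|>R$ and $\alpha\le1$, this ratio is at most $R^{-2}+R^{-1}$. Let $R\to\infty$.

For the second claim, note that $\Gamma_1(\alpha)=e^{\alpha/2}-1-\alpha$, and fix $a\in(0,1)$. If $u\ge1-a$, then $\Gamma_u(\alpha)\le e^{\alpha/2}/(1-a)^2$. If $u\le1-a$, Taylor's theorem gives
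$$\Gamma_u(\alpha)\le\tfrac12e^{\alpha/2}\sup_{v\ge a}\alpha^2v^2e^{-\alpha v^2/2}=o(e^{\alpha/2}).$$
Letting $a\to0$ proves (7).

The left side of (2) is continuous and nondecreasing, with limit zero at the origin. The right side decreases from one to zero. This gives existence and uniqueness.

If $\alpha\le1$, the right side is at least $1/2$, so (7) bounds $\alpha$ from below when $r$ stays away from one. Also $2\Gamma(\alpha)/\alpha\le r^{-2}$, so $\alpha=O(\log(e/r))$.

Now let $r\to0$ and put $L_*=4\log(1/r)$. At $(1+a)L_*$, the left side of (2) tends to infinity. At $(1-a)\min(L,L_*)$, it tends to zero uniformly in $L$, while the right side is at least $a$. Thus $\alpha\sim\min(L,L_*)$, which is (3). For fixed $L$, substituting $\alpha\to L$ in the left side of (2) gives the last claim. ∎

### A.3 Proof of Theorem 1

We begin with a helper lemma that handles the dependence between folds.

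**Lemma 3 (Decoupling).** *Let $H$ be a fixed bounded function, and let $F_\ell$ be a function determined by the data outside $I_\ell$. Suppose that, for every fold and training sample,*
$$P\big[(L-1)e^H+e^{LF_\ell-(L-1)H}\big]\le L+\Delta.$$
*Then $\mathbb E\exp\sum_jF_{\ell(j)}(O_j)\le e^{m\Delta}$.*

*Proof.* The sum equals $L^{-1}\sum_\ell U_\ell$, where
$$U_\ell=\sum_{j\notin I_\ell}H(O_j)+\sum_{j\in I_\ell}\{LF_\ell-(L-1)H\}(O_j).$$
By convexity, it suffices to bound each $\mathbb Ee^{U_\ell}$. We use $a\le e^{a-1}$. Given the data outside $I_\ell$, the second sum has exponential moment at most $\exp\{m\Delta-m(L-1)(Pe^H-1)\}$. The first sum has exponential moment at most $\exp\{m(L-1)(Pe^H-1)\}$. The product is $e^{m\Delta}$. ∎

#### A.3.1 Reduction to a self-normalized sum

Put $\theta=1/\Lambda$ and $\kappa=\alpha(1-\theta)/2$, so that $\alpha=\theta L$. Write $\Gamma=\Gamma(\alpha)$ in case (a) and $\Gamma=\Gamma_0(\alpha)$ in case (b). In case (b), $1<\alpha\le r^{-2}$. In both cases, $\Gamma>0$, the number $\alpha$ is bounded below in terms of $\gamma$, and
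$$r^2(\Gamma+\kappa)=\kappa.\tag{8}$$

Let $o_c(1)$ denote a quantity that tends to zero as $c\to0$ with $\gamma$ fixed, uniformly in everything else. By (4), $1=Pf^2\le K^2+o_c(1)$. So $K\ge1/2$ for small $c$, and $t/\sqrt n=c/(\alpha K)=o_c(1)$.

Set $f_\ell=(\hat\varphi_\ell-P\hat\varphi_\ell)/\rho_0$ if fit $\ell$ meets the requirements of $\mathcal A_r$, and $f_\ell=f$ otherwise. Then $f_\ell$ depends only on its training data, and always $Pf_\ell=0$ and $\|f_\ell-f\|\le r$. Define
$$S=\frac1{\sqrt n}\sum_jf_{\ell(j)}(O_j),\qquad Q^2=\frac1n\sum_jf_{\ell(j)}(O_j)^2,\qquad t'=\frac{t}{1+t/\sqrt n}.$$

On $\mathcal A_r$, we have $R_1=\rho_0S/\sqrt n$ and $\rho_0f_\ell=(\hat\varphi_\ell-\hat\psi)+R_1+(\bar b-b_\ell)$. The triangle inequality gives $\rho_0Q\le\hat\rho+|R_1|+B$. Hence $|S|\le t'Q$ implies $|R_1|\le t(\hat\rho+B)/\sqrt n$. This excludes the event in (5) once $t/\sqrt n\le\gamma$. By symmetry, it remains to bound $\Pr(S>t'Q)$.

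#### A.3.2 The exponential moment

We show that, for $0\le s\le4t/\gamma$,
$$\log\mathbb E\exp\{\theta(sS-s^2Q^2/2)\}\le o_c(1)\,\theta t^2.\tag{9}$$

Fix a fold and its training sample, and put
$$\xi=(1-r^2)\frac{sf}{\sqrt n},\qquad \zeta=\frac{sf_\ell}{\sqrt n},\qquad \eta=\zeta-\xi.$$
All three have second moment $O(t^2/n)$. Expanding the squares gives
$$P\eta^2-r^2P\zeta^2=(1-r^2)\big(\|f_\ell-f\|^2-r^2\big)s^2/n\le0.\tag{10}$$
Define
$$\Xi=(\Gamma+\kappa)\eta^2-\kappa\zeta^2=\Gamma\eta^2-2\kappa\xi\eta-\kappa\xi^2.$$
By (8) and (10), $P\Xi\le0$ and $\Gamma P\eta^2\le\alpha P\zeta^2$.

We apply Lemma 3 with $F_\ell=\theta g(\zeta)$. Take $H=\theta g(\xi)$ on $\{|f|\le K\}$ and $H=\theta/2$ elsewhere, and let
$$\Psi=(L-1)e^H+e^{\alpha g(\zeta)-(L-1)H}-L-\alpha\zeta.$$
Since $P\zeta=0$ and $m\alpha/n=\theta$, inequality (9) follows once we prove
$$P[\Psi-\Xi]\le o_c(1)\,\alpha t^2/n.\tag{11}$$

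**The region $|f|\le K$.** Here $\alpha|\xi|\le4c/\gamma$, so $|\xi|=o_c(1)$. Put
$$D=\alpha\{g(\zeta)-g(\xi)\}=\alpha(1-\xi)^2\,g\Big(\frac{\eta}{1-\xi}\Big).$$
Then
$$\Psi=\{L(e^H-1)-\alpha\xi\}+\alpha\{(1-\xi)e^H-1\}\eta+e^H\{e^D-1-\alpha(1-\xi)\eta\}.$$
By Taylor expansion, the first two terms equal
$$-\kappa\xi^2-2\kappa\xi\eta+O(\alpha|\xi|^3+\alpha\xi^2|\eta|).$$
This remainder integrates to $o_c(1)\alpha t^2/n$.

In case (a), Definition 3 bounds the third term by
$$\frac{e^H\,\Gamma(\alpha(1-\xi)^2)}{(1-\xi)^2}\,\eta^2\le(1+o_c(1))\Gamma\eta^2.$$
Here we used $\alpha(1-\xi)^2=\alpha+o_c(1)$ and the uniform continuity of $\log\Gamma(\cdot)$ away from zero, which follows from continuity and (7). The excess over $\Gamma\eta^2$ integrates to at most $o_c(1)\alpha P\zeta^2$.

In case (b), $|f_\ell|\le2K+r\le4K$ on this region, so $\alpha|\eta|=o_c(1)$. Expanding $e^D$ bounds the third term by $\Gamma\eta^2+o_c(1)\alpha^2\eta^2$. By (10), $\alpha^2P\eta^2\le\alpha^2r^2P\zeta^2\le\alpha P\zeta^2$.

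In both cases, this region contributes at most the right side of (11).

**The region $|f|>K$.** Since $g\le1/2$, we have $\Psi\le L(e^{\theta/2}-1)-\alpha\zeta\le\alpha(1+|\zeta|)$. Therefore
$$\Psi-\Xi\le\alpha(1+|\xi|)(1+|\xi|+|\eta|).$$
Condition (4) gives
$$P[(1+|\xi|)^2;|f|>K]\le2(K^{-2}+s^2/n)\,c^3/\alpha^2=o_c(1)\,t^2/n.$$
The Cauchy–Schwarz inequality now completes the proof of (11), and hence of (9).

#### A.3.3 The tail bound

We first exclude extreme values of $Q$. Since $\mathbb EQ^2\le4$, we have $\Pr(Q>e^{\theta t^2})\le4e^{-2\theta t^2}$.

For small $c$, condition (4) gives $\|\min(|f_\ell|,K)\|\ge1-o_c(1)-r\ge\gamma/2$. Since $1-e^{-a}\ge\min(a,1)/2$ for $a\ge0$, it follows that $Pe^{-f_\ell^2/K^2}\le1-\gamma^2/(8K^2)$. Apply Lemma 3 with $H=0$ and $F_\ell=-f_\ell^2/(LK^2)$. Markov's inequality then gives, for small $c$,
$$\Pr(Q\le\gamma/4)\le\exp\Big(-\frac{m\gamma^2}{16K^2}\Big)=\exp\Big(-\frac{\gamma^2\alpha\theta t^2}{16c^2}\Big)\le e^{-\theta t^2}.$$

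Cover $[\gamma/4,e^{\theta t^2}]$ by $O(1+\theta t^2)$ intervals $[a,(1+\gamma/2)a]$ with $a\ge\gamma/4$. If $Q$ lies in such an interval and $S>t'Q$, then $s=t'/a$ satisfies
$$sS-s^2Q^2/2>t'^2g(Q/a)\ge(1-\gamma^2/4)\,t'^2/2.$$
By (9) and Markov's inequality, this has probability at most $\exp\{-(1-\gamma/2)\theta t^2/2\}$ for small $c$. Summing over the intervals, and absorbing their number into $Ce^{\gamma\theta t^2/4}$, proves (5). ∎

### A.4 Proof of Theorem 2

#### A.4.1 The model and the upper bound

Let $X$ be a fair coin and let $Z$ be uniform on the circle $\mathbb R/\mathbb Z$. Let $W$, $2V$ and $2(Y-V)$ be standard normal, with all five variables independent. Then $\mu_0^3=V$ and $\mu_0^2=\mu_0^1=0$, and the weights take values in $\{0,2\}$. The score
$$\varphi_0=2\cdot\mathbf 1[X=x_1](Y-V)+2\cdot\mathbf 1[X=x_0]V$$
is standard normal and independent of $Z$.

We keep the notation $\theta,\alpha,\Gamma$ of Section A.3.1. Under (6), $K/\log L\to\infty$, so $P[f^2;|f|>K]=o(L^{-2})$ and (4) holds eventually. Also $\theta t^2=\alpha t^2/L\to\infty$. Letting $\gamma\to0$ in Theorem 1 gives the upper bound in (a), for both $T$ and $|T|$.

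For the lower bounds, put $\nu=r^2/(1-r^2)$. Given a function $h(Z)$, use the true $\mu^2,\mu^3$ and take
$$\hat\pi^i=(1-r^2)\pi_0^i\ \ (i=2,3),\qquad \hat\pi^1=\tfrac12,\qquad \hat\mu^1=2(1-r^2)h.$$
Then $\hat\varphi=(1-r^2)(\varphi_0+h)$. If $Ph=0$ and $\|h\|^2\le\nu$, this fit is unbiased and $\|\hat\varphi-\varphi_0\|^2\le r^4+(1-r^2)^2\nu=r^2$. The common factor $1-r^2$ cancels from $T$, so we drop it.

We will use
$$h_\ell=\frac{u\sqrt n}{s}\big(\mathbf 1_{A_\ell}-|A_\ell|\big).\tag{12}$$
Here $u\ne0$ is fixed, $s>0$, and $A_\ell$ is a subset of the circle, of measure $|A_\ell|$, determined by the training values of $Z$. Let $N$ count the indices $j$ with $Z_j\in A_{\ell(j)}$. Put $\bar N=m\sum_\ell|A_\ell|$ and $S_0=n^{-1/2}\sum_j\varphi_0(O_j)$.

Condition on $Z_1,\dots,Z_n$, and suppose that $s^2,N,\bar N=O(t^2)$ and $\max_\ell|A_\ell|\to0$. We have $s\sqrt n\hat\psi=sS_0+u(N-\bar N)$. The quantity $s^2\hat\rho^2$ is the sum of three terms:

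- The sample variance of $\varphi_0$ contributes $s^2+o_P(t^2)$.
- The sample variance of the $h_\ell$ contributes at most $u^2(N+m\sum_\ell|A_\ell|^2)=u^2N+o(t^2)$.
- The covariance term is centered normal with variance $O(t^4/n)$.

By normality, all three are independent of $S_0$. Therefore
$$s\sqrt n\hat\psi-\frac{s^2\hat\rho^2}{2}\ge sS_0-\frac{s^2}2+Ng(u)-\bar Nu-o_P(t^2),\tag{13}$$
with a remainder independent of $S_0$. If the left side exceeds $t^2/2$, then $T>t$, because $t^2+s^2\hat\rho^2\ge2st\hat\rho$.

#### A.4.2 Planting coincidences

We use the following form of the local lemma [14, 15]. Consider $J$ events, each determined by some of a finite family of independent variables. Suppose each shares variables with at most $D$ others and has probability at most $x(1-x)^D$, where $0<x<1$. Then none of them occurs with probability at least $(1-x)^J$. Moreover, conditioning on none occurring multiplies the probability of any other event by at most $(1-x)^{-D'}$, provided that event shares variables with at most $D'$ of them.

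Let $\mathcal H$ be a family of $q$-element index sets, $q\ge2$, with each index in at most $d$ sets. Write $Z_e=\sum_{j\in e}Z_j\bmod1$, and call $e\in\mathcal H$ a *hit* if $Z_e\in[0,p]$.

**Lemma 4 (Planting).** *Suppose $q^2dp\to0$. Let $\mathcal M$ consist of $k\ge0$ disjoint members of $\mathcal H$, and let $E_{\mathcal M}$ be the event that these are exactly the hits. Uniformly in $\mathcal M$,*
$$\Pr(E_{\mathcal M})\ge p^k\exp\{-(1+o(1))p|\mathcal H|\}.$$
*For distinct $(q-1)$-element sets $a,a'$, we also have $\Pr(Z_a-Z_{a'}\in[-p,p]\mid E_{\mathcal M})\le(2+o(1))p$, uniformly.*

*Proof.* Condition on all members of $\mathcal M$ being hits, an event of probability $p^k$. The vectors $(Z_j)_{j\in e}$ for $e\in\mathcal M$, and the remaining single coordinates, are still independent. These are our variables.

Their law is unchanged by translating a single remaining coordinate, or by translating two coordinates of one $e\in\mathcal M$ in opposite directions. So an integer linear combination of the $Z_j$ is uniform unless its coefficients are constant on each $e\in\mathcal M$ and zero elsewhere. In particular, $Z_e$ is uniform for $e\in\mathcal H\setminus\mathcal M$, and so is $Z_a-Z_{a'}$.

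Each unwanted hit thus has probability $p$. Its variables cover at most $q^2$ indices, so it shares variables with at most $D=q^2d$ others. Take $x=p(1+4Dp)\sim p$, which satisfies $x(1-x)^D\ge p$ when $Dp\le1/4$. The local lemma gives both claims, the second with $D'=2D$. ∎

#### A.4.3 Proof of the lower bounds in (a) and (b)

**Choice of parameters.** It suffices to work along a subsequence on which $\alpha\to\alpha_\infty\in(0,\infty]$. Fix a small $\gamma>0$. We choose a fixed $u\ne0$ such that eventually $|1-\Gamma_u(\alpha)/\Gamma|\le\gamma$:

- In (a) with $\alpha_\infty=\infty$, take $u=1$ and use (7).
- In (a) with $\alpha_\infty<\infty$, take $u$ close to a maximizer $u_*\le1$ for $\Gamma(\alpha_\infty)$.
- In (b), take $u$ close to $u_*=0$.

Put $z=\alpha g(u)$ and $\chi(z)=ze^z-e^z+1$, and define
$$\mathcal I=\frac\theta2+\frac{\nu\chi(z)}{\alpha u^2},\qquad \mathcal J=\theta-\frac12+\frac{\nu\{g(u)e^z-u\}}{u^2}.$$
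Equation (8) says that $\nu=\alpha(1-\theta)/(2\Gamma)$. Hence
$$\mathcal I=\frac\theta2+\frac{1-\theta}2\cdot\frac{\chi(z)}{u^2\Gamma},\qquad \mathcal I-\mathcal J=\frac{1-\theta}2\Big(1-\frac{\Gamma_u(\alpha)}{\Gamma}\Big).$$

If $\alpha_\infty=\infty$, then $\chi(z)/\Gamma\to\infty$. Otherwise $\chi(\alpha g(u))/u^2$ is continuous and positive at $(\alpha_\infty,u_*)$, its value at $u=0$ being $\alpha^2/2$. So $\mathcal I$ is eventually bounded below by a positive constant independent of $\gamma$. For small $\gamma$, the same is true of $\mathcal J$, and $\mathcal I/\mathcal J=1+O(\gamma)$.

Set
$$s^2=\frac{(1+\gamma)t^2}{2\mathcal J},\qquad \lambda=\frac{\nu s^2}{Lu^2},\qquad k=\lfloor\lambda e^z\rfloor.$$
Then $s^2$, $L\lambda$ and $Lk$ are $O(t^2)$. When $\alpha_\infty=\infty$, the last bound follows from $\nu e^z\le2\mathcal J+1+2\nu$.

**The learners.** Let $\mathcal H$ consist of all sets with exactly one index in each fold. Thus $q=L$ and $d=m^{L-1}$. Put $p=\lambda/m^L$ and
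$$A_\ell=\bigcup_a\big([0,p]-Z_a\big),$$
where $a$ ranges over the sets with one index in each fold other than $I_\ell$.

Then $|A_\ell|\le\lambda/m\to0$, so (12) has $\|h_\ell\|^2\le\nu$ and the learners are $r$-admissible. For $j\in I_\ell$, we have $Z_j\in A_\ell$ exactly when $j$ belongs to a hit.

In (b), $s/t$ stays bounded below as $u\to0$, so we may take $u$ small enough that $|h_\ell|\le K$. On $\{|f|\le K\}$, the error of the fitted score is then at most $r^2K+(1-r^2)K=K$, as required.

**The rare event.** Let $E$ be the event that there are exactly $k$ hits and that they are disjoint. By (6), $q^2dp=O(L^2t^2/n)\to0$ and $Lk/m\to0$. There are at least $(m-k)^{Lk}/k!$ choices of $\mathcal M$. Lemma 4 and Stirling's formula give
$$\log\Pr(E)\ge\log\frac{\lambda^ke^{-\lambda}}{k!}-o(k+\lambda)\ge-\lambda\chi(z)-o(\theta t^2).\tag{14}$$
For the last step, the errors from rounding and from Stirling's formula are $O(1+|z|+\log(1+k))$. They are negligible because $|z|=O(\theta L)=o(\theta t^2)$ and $k+\lambda=O(\theta t^2)$.

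On $E$, we have $N=Lk$. Bonferroni's inequality and the second claim of Lemma 4 give, eventually,
$$0\le\mathbb E\big[\lambda/m-|A_\ell|\ \big|\ E\big]\le\binom d2\,3p^2\le2(\lambda/m)^2.$$
So $\bar N=L\lambda-o_P(t^2)$ given $E$.

If also $S_0\ge\theta s$, then, since $L=o(t^2)$, the right side of (13) is at least
$$s^2\mathcal J-o_P(t^2)=(1+\gamma)t^2/2-o_P(t^2).$$
Hence $\Pr(T>t)\ge(1-o(1))\Pr(E)\Pr(S_0\ge\theta s)$. With (14), this gives
$$\log\Pr(T>t)\ge-\frac{\theta^2s^2}2-\lambda\chi(z)-o(\theta t^2)=-\theta s^2\mathcal I-o(\theta t^2).$$
The right side is $-(1+O(\gamma)+o(1))\theta t^2/2$. Letting $\gamma\to0$ proves both lower bounds.

#### A.4.4 Proof of (c)

If $\Lambda\le20$, use the true nuisances. Independence of $S_0$ and $\hat\rho$ gives $\log\Pr(T>t)\ge-(1+o(1))t^2/2$, which suffices. Otherwise, (3) gives $\Lambda\sim L/(4\log(1/r))$ and $L\to\infty$.

Let $\mathcal H$ consist of all index sets of size $q=\lceil L/4\rceil$, and put
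$$u=1,\qquad s=t,\qquad \lambda=r^2t^2/q,\qquad p=\lambda\Big/\binom nq,\qquad k=\lceil5t^2/q\rceil.$$
Define $A_\ell$ as before, with $a$ now ranging over all $(q-1)$-element subsets of the training indices. This rule is permutation invariant. We have $|A_\ell|\le dp=r^2t^2/n$. So $\|h_\ell\|^2\le r^2\le\nu$, $\bar N\le r^2t^2$ and $q^2dp\to0$.

Call a set *good* if at least half of its members share their fold with no other member. Choose $k$ disjoint good sets one after another. At most $kq=O(t^2)$ indices are ever used, and $kq^2=o(n)$. So at each step, $(1-o(1))\binom nq$ sets avoid the used indices.

In a uniformly chosen such set, a given member shares its fold with another member with probability at most $1/4+o(1)$. By Markov's inequality, at least $\binom nq/4$ good sets are available at each step.

Let $E$ be the event that the hits are exactly $k$ disjoint good sets. Lemma 4 and $k!\le k^k$ give
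$$\log\Pr(E)\ge k\log\frac{\lambda}{4k}-2\lambda=-(40+o(1))\frac{t^2\log(1/r)}{L}=-(20+o(1))\frac{t^2}{2\Lambda}.$$
Every member of a hit that is alone in its fold counts toward $N$. Hence $5t^2/2\le N\le kq$ on $E$. If also $S_0\ge0$, the right side of (13) is at least $3t^2/4-o_P(t^2)$. Thus $\Pr(T>t)\ge(1/2-o(1))\Pr(E)$. ∎

### A.5 Proof of Proposition 1

Replace any fit that violates the requirement of $\mathcal A_r$ by $\varphi_0$. Put $a=\sqrt{\log(1/\epsilon)/n}$, so that $M=1/(La)$, and write $[\,\cdot\,]$ for clipping. We bound three errors, using $e^x\le1+x+x^2e^{|x|}/2$ for the last two.

**Clipping bias.** For every fold,
$$P(|\hat\varphi_\ell|-M)_+\le P(|\varphi_0|-M/2)_++P(|\hat\varphi_\ell-\varphi_0|-M/2)_+.$$
The right side is at most $2La\{P[\varphi_0^2;|\varphi_0|>M/2]+r^2\rho_0^2\}=o(a)$.

**The true score.** Let $G$ be $[\varphi_0]$ minus its mean, and let $s=\sqrt2a/\rho_0$. Then $sG$ is uniformly bounded and tends to zero pointwise, and $|G|\le|\varphi_0|+P|\varphi_0|$. Dominated convergence gives $\log Pe^{\pm sG}\le(1+o(1))a^2$. For fixed $\gamma>0$, the sample mean of $G$ therefore exceeds $(1+\gamma)\sqrt2\rho_0a$ in absolute value with probability at most $2\epsilon^{1+2\gamma-o(1)}=o(\epsilon)$.

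**The fitted part.** Let $G_\ell$ be $[\hat\varphi_\ell]-[\varphi_0]$ minus its mean. Then $|G_\ell|\le4M$ and $\|G_\ell\|\le r\rho_0$. For fixed $R>0$, apply Lemma 3 with $H=0$ and $F_\ell=\pm RaG_\ell$. It gives
$$\log\mathbb E\exp\Big\{\pm Ra\sum_jG_{\ell(j)}(O_j)\Big\}\le\tfrac12R^2e^{4R}\rho_0^2\,Lr^2\,na^2=o(na^2).$$
So the average of the $G_{\ell(j)}(O_j)$ exceeds $2a/R$ in absolute value with probability at most $2\epsilon^{2-o(1)}=o(\epsilon)$.

Add the three errors and $|\bar b|\le B$. Letting $\gamma\to0$ and $R\to\infty$ sufficiently slowly completes the proof. ∎
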